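# On Lipschitz Decisions in Multistage Stochastic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much is lost when the decisions of a linear multistage stochastic program must be $\Lambda$-Lipschitz functions of the observations. We assume bounded observations and decisions, complete fixed recourse, and conditional distributions that are Lipschitz in the Kantorovich metric. The loss is $O(1/\Lambda)$ for any number of stages. With two or three stages it is also integrable at infinity, and every nonnegative convex integrable function occurs as the loss for large $\Lambda$. From four stages on, the bound cannot be improved: one fixed program with one fixed process loses at least $c/\Lambda$ for all $\Lambda\ge1$. For decisions in $\mathbb R^m$ and observations in $\mathbb R^s$, the bound contains the factor $\min\{m,\sqrt{m\ln(2+s)},\sqrt s\}$, which is optimal for $s\le m$ and for $s\ge m^2$. We deduce a sharp one-sided stability estimate for anticipative perturbations within the stagewise supports.

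*AMS subject classification:* 90C15, 90C31

*Key words:* multistage stochastic programming, decision rules, continuous recourse, Markov type

## Introduction

Optimal decisions of a stochastic program may jump under arbitrarily small changes of the observations. Rockafellar and Wets (1974) gave conditions under which continuous decisions nevertheless come arbitrarily close to the optimal value. Such results support convergence proofs for discretizations, see Pennanen (2005), but they give no rate. Mirkov and Pflug (2007) obtained quantitative estimates by admitting only continuous decisions from the outset.

Küchler (2008) assumed instead that the conditional distributions depend Lipschitz continuously on the past, and proved stability under nonanticipative approximations. At the beginning of his Section 4, he remarks that the gap between the optimal value and the best Lipschitz decision may be hard to estimate. He therefore works with *calm* decisions, which are regular around the scenarios of an approximation but may jump elsewhere. We ask how far calmness in his Theorem 2 can be improved to Lipschitz continuity, and answer this in the bounded setting of his Remark 2.8. We know of no earlier sharp rate for the multistage gap.

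For a single convex minimization, the set of $\varepsilon$-optimal solutions has a Lipschitz constant of order $1/\varepsilon$, see Attouch and Wets (1993). Applying this stage by stage multiplies the constants and only leads to a gap of order $\Lambda^{-1/(T-1)}$ for $T$ stages. We use randomized decisions whose laws are Lipschitz in total variation, because these constants add up over the stages. This idea comes from differential privacy, see McSherry and Talwar (2007). Averaging the calm modifications of the randomized decisions yields the rate $1/\Lambda$ in Theorem 1. Its dependence on the dimensions rests on the duality method of Ball (1992), combined with an entropy estimate.

It is easy to attain the order $1/\Lambda$ with a process that depends on $\Lambda$. For a fixed process, the answer depends on the number of stages. Theorem 2 shows that the gap is integrable, and hence $o(1/\Lambda)$, if $T\le3$. Our main example, Theorem 3, is a four-stage program that exhibits every rate allowed by Theorem 1, up to constants.

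Theorem 4 transfers this dichotomy to perturbations that need not be nonanticipative. Its square-root upper bound is a one-sided relative of an inequality of Blanchet, Larsson, Park, and Wiesel (2024) for two processes that both have Lipschitz conditional distributions. The new point is that a fixed linear program can attain the square root exactly when $T\ge4$.

**Notation and Conventions.** Bold letters denote random variables. We write $\xi^t=(\xi_1,\dots,\xi_t)$ and $a_+=\max\{a,0\}$. Distances refer to the maximum norm $\|\cdot\|$ unless an $\ell^p$-norm $\|\cdot\|_p$ is indicated. The Pompeiu–Hausdorff, Kantorovich, and total variation distances are $d_H$, $\zeta_1$, and $\mathrm{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. We put
$$\Phi(m,s)\triangleq\min\big\{m,\ \sqrt{m\ln(2+s)},\ \sqrt s\big\}.$$

## 1 Problem Formulation

Let $\boldsymbol\xi=(\boldsymbol\xi_t)_{t=1}^T$ be an $\mathbb R^s$-valued process with deterministic $\boldsymbol\xi_1$. Denote the supports of $\boldsymbol\xi_t$ and $\boldsymbol\xi^t$ by $\Xi_t$ and $\Xi^t$, and let $D^t\triangleq\Xi_1\times\dots\times\Xi_t$. Given sets $X_t\subset\mathbb R^m$, matrices $A_{t,0}$, and affine mappings $b_t,A_{t,1},h_t$, put $M_1\triangleq X_1$ and
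$$M_t(x_{t-1},\xi_t)\triangleq\{x_t\in X_t:\ A_{t,0}x_t+A_{t,1}(\xi_t)x_{t-1}=h_t(\xi_t)\},\qquad t\ge2.$$
A *feasible decision* consists of Borel mappings $x_t:\Xi^t\to X_t$ that satisfy
$$x_t(\xi^t)\in M_t(x_{t-1}(\xi^{t-1}),\xi_t)\tag{1}$$
almost surely. With $\varphi(x,\xi)\triangleq\sum_t\langle b_t(\xi_t),x_t\rangle$, the optimal value $v(\boldsymbol\xi)$ is the infimum of $\mathbb E\varphi(x(\boldsymbol\xi),\boldsymbol\xi)$ over feasible decisions.

**Assumption 1.1.**

*(i) The sets $\Xi_t$ are compact, the sets $X_t$ are nonempty polytopes in $[-1,1]^m$, and $M_t$ has nonempty values on $X_{t-1}\times\Xi_t$.*

*(ii) There are a constant $K\ge1$ and versions of the conditional distributions such that, for $t<T$ and $\xi^t,\hat\xi^t\in\Xi^t$,*
$$\zeta_1\big(\mathbb P[\boldsymbol\xi^{t+1}\in\cdot\mid\boldsymbol\xi^t=\xi^t],\ \mathbb P[\boldsymbol\xi^{t+1}\in\cdot\mid\boldsymbol\xi^t=\hat\xi^t]\big)\le K\|\xi^t-\hat\xi^t\|.$$

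Condition (ii) is the bounded form of Assumption 2.6 of Küchler (2008), extended to the whole support by continuity. By (i) and the error bound of Hoffman (1952), there are constants $B,M\ge1$ such that, on $X_{t-1}\times\Xi_t$,
$$\|b_t(\xi_t)\|_1\le B,\qquad \|b_t(\xi_t)-b_t(\hat\xi_t)\|_1\le B\|\xi_t-\hat\xi_t\|,$$
$$d_H\big(M_t(x,\xi_t),M_t(\hat x,\hat\xi_t)\big)\le M\big(\|x-\hat x\|+\|\xi_t-\hat\xi_t\|\big).$$

We study the *gap*
$$\Delta(\Lambda)\triangleq\inf\{\mathbb E\varphi(x(\boldsymbol\xi),\boldsymbol\xi):\ x\text{ feasible, each }x_t\text{ is }\Lambda\text{-Lipschitz on }\Xi^t\}-v(\boldsymbol\xi).$$
Our upper bounds hold even for the gap $\bar\Delta\ge\Delta$ obtained by requiring that $x_t$ be $\Lambda$-Lipschitz and satisfy (1) on all of $D^t$. Both gaps are nonincreasing. They are also convex, as one sees by taking convex combinations of decisions.

We need the following standard fact.

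**Lemma 1.2.** *Fix a matrix $G$ and a vector $c$, and suppose that the polyhedra $P(h)=\{z:Gz\le h\}$ are bounded. On the set of $h$ with $P(h)\ne\emptyset$, a minimizer of $\langle c,\cdot\rangle$ over $P(h)$ can be chosen as a Lipschitz function of $h$.*

*Proof.* By Hoffman's bound, $P(h)$ is Lipschitz in $d_H$. Hence the minimal value $\vartheta(h)$ is Lipschitz. Applying the same bound to the system $Gz\le h$, $\langle c,z\rangle\le\vartheta(h)$ shows that the solution set is Lipschitz. Its Steiner point is a Lipschitz selection, see Section 9.4 of Aubin and Frankowska (1990). □

Projection in the maximum norm is a linear program. Thus there are Lipschitz mappings $\Pi_t$ on $X_t\times X_{t-1}\times\Xi_t$ such that $\Pi_t(y,x,\xi_t)$ is a point of $M_t(x,\xi_t)$ nearest to $y$.

## 2 Regret

Let Assumption 1.1 hold. Starting from $Q_T\triangleq0$, define for $\xi^t\in D^t$
$$J_t(\xi^t,x_t)\triangleq\langle b_t(\xi_t),x_t\rangle+Q_t(\xi^t,x_t),\qquad V_t(\xi^t,x_{t-1})\triangleq\min_{x_t\in M_t(x_{t-1},\xi_t)}J_t(\xi^t,x_t).$$
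On $\Xi^{t-1}$, put $Q_{t-1}(\xi^{t-1},x)\triangleq\mathbb E[V_t(\boldsymbol\xi^t,x)\mid\boldsymbol\xi^{t-1}=\xi^{t-1}]$.

We repeat the short argument behind Küchler's Theorem 1, in order to extend $Q_{t-1}$ to $D^{t-1}$. Lipschitz constants for functions of two arguments refer to the sum of the two distances. Suppose that $Q_t$ is $\ell$-Lipschitz and convex in the decision. Then $J_t$, $V_t$, and $Q_{t-1}$ are Lipschitz with constants $B+\ell$, $(1+M)(B+\ell)$, and $\ell'\triangleq K(1+M)(B+\ell)$, respectively. They are convex in the decision because $M_t(\cdot,\xi_t)$ has a convex graph. We extend $Q_{t-1}$ by the formula
$$\max_{\eta\in\Xi^{t-1}}\big\{Q_{t-1}(\eta,x)-\ell'\|\xi^{t-1}-\eta\|\big\},$$
which preserves both properties. Hence all $J_t$ and $V_t$ have a common Lipschitz constant $L$ that depends only on $T,B,M,K$.

For $y_{t-1}\in X_{t-1}$ and $y_t\in X_t$, define the *regret* and the *penalized regret* by
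$$R_t(\xi^t,y_{t-1},y_t)\triangleq J_t(\xi^t,y_t)-V_t(\xi^t,y_{t-1}),$$
$$r_t(\xi^t,y_{t-1},y_t)\triangleq R_t(\xi^t,y_{t-1},y_t)+(L+1)\operatorname{dist}(y_t,M_t(y_{t-1},\xi_t)).$$

**Proposition 2.1.** *(i) The function $r_t$ is convex in $y_t$, has minimum $0$ over $y_t\in X_t$, and satisfies*
$$r_t\ge\max\{R_t,\ \operatorname{dist}(y_t,M_t(y_{t-1},\xi_t))\}.$$
*It is $L'$-Lipschitz in $(\xi^t,y_t)$, where $L'$ depends only on $T,B,M,K$.*

*(ii) Let $\boldsymbol y_t$ be $X_t$-valued random variables such that, for $t<T$, $\boldsymbol y_t$ and $\boldsymbol\xi^{t+1}$ are conditionally independent given $\boldsymbol\xi^t$. Then*
$$\mathbb E\varphi(\boldsymbol y,\boldsymbol\xi)=v(\boldsymbol\xi)+\sum_{t=1}^T\mathbb E R_t(\boldsymbol\xi^t,\boldsymbol y_{t-1},\boldsymbol y_t).\tag{2}$$

*Proof.* The regret has minimum $0$ on $M_t$, so $R_t\ge-L\operatorname{dist}(y_t,M_t)$ everywhere. Together with the properties of $J_t$, $V_t$, and $M_t$, this gives (i).

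In (ii), we have $\mathbb EQ_t(\boldsymbol\xi^t,\boldsymbol y_t)=\mathbb EV_{t+1}(\boldsymbol\xi^{t+1},\boldsymbol y_t)$. Summation gives (2) with the constant $V_1$ in place of $v(\boldsymbol\xi)$. Feasible decisions have nonnegative regret, and successive measurable selection of minimizers gives zero regret. Thus $V_1=v(\boldsymbol\xi)$. □

## 3 Randomized Minimizers

We use the following theorem of Naor, Peres, Schramm, and Sheffield (2006). If $2<p<\infty$ and $(\boldsymbol z_n)$ is a stationary reversible Markov chain on a finite subset of $\ell^p$, then
$$\mathbb E\|\boldsymbol z_n-\boldsymbol z_0\|_p^2\le16(p-1)\,n\,\mathbb E\|\boldsymbol z_1-\boldsymbol z_0\|_p^2.$$
On $\mathbb R^d$ with $p=3+\ln d$, we have $\|\cdot\|\le\|\cdot\|_p\le e\|\cdot\|$. Consequently,
$$\mathbb E\|\boldsymbol z_n-\boldsymbol z_0\|^2\le\kappa^2n\,\mathbb E\|\boldsymbol z_1-\boldsymbol z_0\|^2,\qquad\kappa^2\triangleq16e^2(2+\ln d).\tag{3}$$

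**Proposition 3.1.** *Let $Z\subset\mathbb R^d$, and let $X\subset\mathbb R^m$ be compact and convex. Suppose that $r:Z\times X\to\mathbb R$ is $1$-Lipschitz in each argument and that every $r(z,\cdot)$ is convex with minimum $0$. For every $\delta>0$, there are probability measures $\mu_z$, $z\in Z$, on a common finite subset of $X$ such that*
$$\int r(z,y)\,\mu_z(dy)\le4\delta,\qquad \mathrm{TV}(\mu_z,\mu_{z'})\le\frac{c_0\,\Phi(m,d)}{\delta}\|z-z'\|$$
*for all $z,z'\in Z$. The constant $c_0$ is absolute.*

*Proof.* Fix a finite $\delta$-net $Y$ of $X$. The required inequalities are closed conditions on the compact space of all families of probability measures on $Y$. We may therefore assume that $Z$ is finite. Rounding to $Y$ increases $r$ by at most $\delta$ and does not increase total variation distances. So it suffices to find measures on $X$ with $3\delta$ in place of $4\delta$. The claim is trivial if $Z$ or $X$ is a single point. Otherwise, we give one construction for each term of $\Phi$.

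*Step 1: the term $m$.* Let $k=\dim X$, and integrate with respect to Lebesgue measure on the affine hull of $X$. Put $\beta=m/\delta$ and
$$N_z(\beta)=\int_Xe^{-\beta r(z,y)}dy,\qquad\gamma_z=e^{-\beta r(z,\cdot)}/N_z(\beta).$$
This is the exponential mechanism of McSherry and Talwar (2007). Since $\gamma_{z'}\ge e^{-2\beta\|z-z'\|}\gamma_z$, we have $\mathrm{TV}(\gamma_z,\gamma_{z'})\le2m\|z-z'\|/\delta$.

Contract $X$ by a factor $\theta\in(0,1]$ toward a minimizer of $r(z,\cdot)$. Convexity gives $N_z(\beta)\ge\theta^kN_z(\theta\beta)$ for every $\beta>0$. Thus $\beta^kN_z(\beta)$ is nondecreasing, and
$$\int r(z,y)\gamma_z(y)\,dy=-(\ln N_z)'(\beta)\le k/\beta\le\delta,\tag{4}$$
cf. Kalai and Vempala (2006).

*Step 2: the term $\sqrt d$.* Let $\boldsymbol u$ have $d$ independent coordinates with density $\cos^2(\pi u/2)$ on $[-1,1]$. A density of this form was used for rounding by Kindler, O'Donnell, Rao, and Wigderson (2008). Its Fisher information is $\pi^2$. Hence the derivative of the joint density in direction $h$ has $L^1$-norm at most $\pi\|h\|_2$, and
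$$\mathrm{TV}\big(\text{law of }z+\delta\boldsymbol u,\ \text{law of }z'+\delta\boldsymbol u\big)\le\frac{\pi\sqrt d}{2\delta}\|z-z'\|.$$
Map $z+\delta\boldsymbol u$ to a nearest point $\hat z\in Z$, and then to a minimizer of $r(\hat z,\cdot)$, breaking ties by fixed rules. Since $\|\hat z-z\|\le2\delta$, the resulting point $y$ satisfies $r(z,y)\le2\delta$. We take its law.

*Step 3: the term $\sqrt{m\ln(2+d)}$.* On the convex set of families $f=(f_z)_{z\in Z}$ of probability densities on $X$, consider the finitely many bounded convex functions
$$a_z(f)=\int r(z,y)f_z(y)\,dy-2\delta,$$
$$a_{zz'}(f)=\mathrm{TV}(f_z,f_{z'})^2-\frac{\kappa^2m}{\delta^2}\|z-z'\|^2\qquad(z\ne z').$$
It suffices to show that the infimum of their maximum is at most $0$. Indeed, since $Z$ is finite, some $f$ then has expected regret at most $3\delta$ and Lipschitz constant at most $2\kappa\sqrt m/\delta$.

By the separation theorem, this infimum equals the largest infimum of a convex combination of the functions. The infimum of a combination is continuous in its weights. It is therefore enough to find, for strictly positive weights $p_z$ and $w_{zz'}$, a family with
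$$\sum_zp_za_z(f)+\sum_{z\ne z'}w_{zz'}a_{zz'}(f)\le0.\tag{5}$$
We may assume that $\sum_zp_z=1$ and $w_{zz'}=w_{z'z}$.

Let $(\boldsymbol z_\tau)_{\tau\ge0}$ be the continuous-time Markov chain with jump rates $w_{zz'}/p_z$, started from its reversible distribution $p$. Put $W=\sum_{z\ne z'}w_{zz'}\|z-z'\|^2$. For large $\nu$, this process is a discrete reversible chain with mean squared step $W/\nu$, run by an independent Poisson clock of rate $\nu$. Hence (3) gives
$$\mathbb E\|\boldsymbol z_\tau-\boldsymbol z_0\|^2\le\kappa^2\tau W.$$
Let $\tau_0=\delta^2/(\kappa^2W)$ and $f_z^\tau=\mathbb E[\gamma_{\boldsymbol z_\tau}\mid\boldsymbol z_0=z]$. For $\tau\le\tau_0$, (4) yields
$$\sum_zp_z\int r(z,y)f_z^\tau(y)\,dy\le\delta+\mathbb E\|\boldsymbol z_\tau-\boldsymbol z_0\|\le2\delta.\tag{6}$$
So the first sum in (5) is nonpositive at all these times.

We control the second sum by an entropy increment, as is done for random walks by Benjamini, Duminil-Copin, Kozma, and Yadin (2015). Write $\operatorname{Ent}(g)=-\int g\ln g$. Nonnegativity of the relative entropy with respect to $\gamma_z$ gives
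$$\operatorname{Ent}(f_z^\tau)\le\ln N_z(\beta)+\beta\int r(z,y)f_z^\tau(y)\,dy,$$
whereas $\operatorname{Ent}(\gamma_z)\ge\ln N_z(\beta)$. By (6), the function $\mathcal H(\tau)=\sum_zp_z\operatorname{Ent}(f_z^\tau)$ therefore satisfies
$$\mathcal H(\tau_0)-\mathcal H(0)\le2\beta\delta=2m.$$
The densities are bounded above and away from zero, and $p_z\partial_\tau f_z^\tau=\sum_{z'\ne z}w_{zz'}(f_{z'}^\tau-f_z^\tau)$. Differentiation and Pinsker's inequality give
$$\mathcal H'(\tau)=\frac12\sum_{z\ne z'}w_{zz'}\int(f_z^\tau-f_{z'}^\tau)\ln\frac{f_z^\tau}{f_{z'}^\tau}\ \ge\ 2\sum_{z\ne z'}w_{zz'}\mathrm{TV}(f_z^\tau,f_{z'}^\tau)^2.$$
At some $\tau\le\tau_0$, the last sum is thus at most $m/\tau_0=\kappa^2mW/\delta^2$. The family $f^\tau$ satisfies (5). □

## 4 Lipschitz Decisions

**Theorem 1.** *Let Assumption 1.1 hold. There are a constant $C$, depending only on $T,B,M,K$, and a threshold $\Lambda_0$, depending only on the constraints and the supports, such that*
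$$\Delta(\Lambda)\le\bar\Delta(\Lambda)\le\frac{C\,\Phi(m,s)}{\Lambda}\qquad\text{for }\Lambda\ge\Lambda_0.$$

*Proof.* Fix $\delta>0$. We first construct random targets, which may be infeasible. Let $Y_1$ consist of one minimizer of $J_1$. Given a finite set $Y_{t-1}$, apply Proposition 3.1 to $r_t(\cdot,y_{t-1},\cdot)/L'$ on $D^t\times X_t$, separately for each $y_{t-1}\in Y_{t-1}$. This yields transition probabilities $\mu_t(\xi^t,y_{t-1};\cdot)$ on a finite set $Y_t$. Put
$$\pi_t(\xi^t;y^t)=\prod_{i=2}^t\mu_i(\xi^i,y_{i-1};y_i).$$
We have $\Phi(m,sT)\le\sqrt T\,\Phi(m,s)$. Exchanging one factor at a time therefore gives
$$\mathrm{TV}\big(\pi_t(\xi^t;\cdot),\pi_t(\hat\xi^t;\cdot)\big)\le\frac{c_0T^{3/2}\Phi(m,s)}{\delta}\|\xi^t-\hat\xi^t\|.\tag{7}$$

Next, we make each target path feasible by successive projection, as in Küchler's calm modification:
$$z_1=y_1,\qquad z_t(\xi^t;y^t)=\Pi_t\big(y_t,z_{t-1}(\xi^{t-1};y^{t-1}),\xi_t\big).$$
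These mappings are $\Lambda_1$-Lipschitz in $\xi^t$, where $\Lambda_1>0$ depends only on the $\Pi_t$. Define
$$x_t(\xi^t)=\sum_{y^t}\pi_t(\xi^t;y^t)\,z_t(\xi^t;y^t).$$
The measure $\pi_{t-1}$ is a marginal of $\pi_t$, and the graph of $M_t(\cdot,\xi_t)$ is convex. So (1) holds on $D^t$. By (7) and $\|z_t\|\le1$, the Lipschitz constant of $x_t$ is at most $\Lambda_1+2c_0T^{3/2}\Phi(m,s)/\delta$.

To estimate the costs, let $\boldsymbol y$ have conditional law $\pi_T(\boldsymbol\xi;\cdot)$ given $\boldsymbol\xi$, and evaluate $r_t$ and $z_t$ along $(\boldsymbol\xi,\boldsymbol y)$. Then $\mathbb Er_t\le4L'\delta$, and (2) applies to $\boldsymbol y$. The errors $\boldsymbol e_t=\|z_t-\boldsymbol y_t\|$ satisfy $\boldsymbol e_1=0$ and
$$\boldsymbol e_t\le\operatorname{dist}\big(\boldsymbol y_t,M_t(\boldsymbol y_{t-1},\boldsymbol\xi_t)\big)+M\boldsymbol e_{t-1}\le r_t+M\boldsymbol e_{t-1}.$$
Since $\varphi$ is linear in the decision,
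$$\mathbb E\varphi(x(\boldsymbol\xi),\boldsymbol\xi)\le\mathbb E\varphi(\boldsymbol y,\boldsymbol\xi)+B\sum_t\mathbb E\boldsymbol e_t\le v(\boldsymbol\xi)+4L'(T+BT^2M^T)\delta.$$
The assertion follows with $\Lambda_0=2\Lambda_1$ and $\delta=4c_0T^{3/2}\Phi(m,s)/\Lambda$. □

Example A.2 shows that $\Phi(m,s)$ is optimal up to an absolute constant if $s\le m$ or $s\ge m^2$. In that example the process changes with $\Lambda$. A fixed program with few stages behaves better.

**Theorem 2.** *Let $T\in\{2,3\}$. Under Assumption 1.1, the gaps $\Delta$ and $\bar\Delta$ are integrable on a half-line, and hence are $o(1/\Lambda)$. Conversely, every nonnegative convex function that is integrable on a half-line coincides, for large $\Lambda$, with the gap $\Delta$ of such a program.*

*Proof.* The converse is Example A.1. For the first assertion, we may take $T=3$ by appending a trivial stage. Fix a minimizer $x_1$ of $J_1$, and abbreviate $r(\xi_2,y)=r_2(\xi^2,x_1,y)$. We construct a decision for each $\lambda>0$.

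*The second stage.* We perturb the objective by a standard Gaussian vector $\boldsymbol\theta\in\mathbb R^m$, as in Abernethy, Lee, Sinha, and Tewari (2014). Let
$$H_\lambda(\xi_2,\theta)=\max_{y\in X_2}\{\langle\theta,y\rangle-\lambda r(\xi_2,y)\},$$
and let $y_\lambda(\xi_2,\theta)$ be a jointly measurable maximizer. It equals $\nabla_\theta H_\lambda$ for almost every $\theta$. Gaussian integration by parts gives
$$\bar y_\lambda(\xi_2)\triangleq\mathbb Ey_\lambda(\xi_2,\boldsymbol\theta)=\mathbb E[\boldsymbol\theta\,H_\lambda(\xi_2,\boldsymbol\theta)],$$
so $\bar y_\lambda$ is $\lambda L'$-Lipschitz.

As a function of $\lambda$, $H_\lambda$ is convex, has the subgradient $-r(\xi_2,y_\lambda)$, and lies between $-\|\theta\|_1$ and $\|\theta\|_1$. By Jensen's inequality and Tonelli's theorem,
$$\int_0^\infty r(\xi_2,\bar y_\lambda(\xi_2))\,d\lambda\le\mathbb E\int_0^\infty r(\xi_2,y_\lambda(\xi_2,\boldsymbol\theta))\,d\lambda\le2\,\mathbb E\|\boldsymbol\theta\|_1\le2m.\tag{8}$$
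Put $x_2^\lambda=\Pi_2(\bar y_\lambda,x_1,\xi_2)$. Projection increases $R_2$ by at most $L$ times the distance moved. Hence the regret of $x_2^\lambda$ is at most $r(\xi_2,\bar y_\lambda)$.

*The last stage.* The polytopes $M_3(x_2,\xi_3)$ differ only in their right-hand sides. All their edges are therefore parallel to members of one finite set of nonzero vectors. The hyperplanes orthogonal to these vectors divide $\mathbb R^m$ into open cones $C_1,\dots,C_N$ with dense union.

A cost vector in $C_j$ is orthogonal to no edge, so it has a unique minimizer $z_j(x_2,\xi_3)$ on $M_3(x_2,\xi_3)$. This vertex is the same for all cost vectors in $C_j$, because optimality of a vertex depends only on the signs of the cost along its edges. By Lemma 1.2, $z_j$ is Lipschitz.

Let $d_j(\xi_3)$ be the $\ell^1$-distance from $b_3(\xi_3)$ to $C_j$. For $c\in C_j$ and $z\in M_3(x_2,\xi_3)$, we have $\langle b_3,z_j-z\rangle\le\langle b_3-c,z_j-z\rangle$. Thus $z_j$ has regret at most $2d_j$. Define
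$$x_3^\lambda=\frac{\sum_j(1-\lambda d_j)_+\,z_j(x_2^\lambda,\xi_3)}{\sum_j(1-\lambda d_j)_+}.$$
The denominator is at least $1$, since some $d_j$ vanishes. This decision is feasible, and its regret is at most $2\sum_jd_j(1-\lambda d_j)_+$. The integral of this bound over $\lambda>0$ is at most $N$.

For $\lambda\ge1$, the decision $(x_1,x_2^\lambda,x_3^\lambda)$ is $C'\lambda$-Lipschitz on $D^3$, with $C'$ independent of $\lambda$. By (2) and (8),
$$\int_1^\infty\bar\Delta(C'\lambda)\,d\lambda\le2m+N.$$
Finally, a nonincreasing integrable function is $o(1/\Lambda)$. □

## 5 Four Stages

By (8), a decision with $m$ coordinates cannot cause a loss of order $1/\Lambda$ on all scales. A fourth stage removes this restriction. In the following program, one decision stores infinitely many signs in its digits, and the next decision has to magnify a randomly chosen digit.

The first stage is trivial. After observing a scalar $\xi_2$, one chooses $p\in[-\frac13,\frac13]$. After observing $\xi_3=(l,a,w)$, one chooses $q\in[-1,1]$. Then $\xi_4=(l,a,w,\chi)$ is observed, and one pays
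$$\big(|p-l-aq|-w\big)_++\chi q.\tag{9}$$
The data will satisfy $|l|\le\frac13$, $0\le a\le\frac14$, $0\le w\le1$, and $\chi=\pm1$.

This program has the form of Section 1 with $m=s=4$, after padding with zeros. Take $x_2=p$, let $x_3=(p,q)$ copy $p$, and let
$$X_4=\{(e,w',q',o)\in[-1,1]^4:\ o\ge0,\ o\ge|e|-w'\}.$$
The last equations are $e=p-l-aq$, $w'=w$, and $q'=q$, and the cost is $o+\chi q'$. Since $|p-l-aq|\le\frac{11}{12}$, recourse is complete.

To define the process, fix positive sequences with
$$\alpha_1\le\tfrac1{16},\qquad\alpha_{k+1}\le\tfrac1{16}\alpha_k,\qquad u_1\ge4,\qquad u_{k+1}\ge4u_k,\qquad\alpha_ku_k\le1.\tag{10}$$
Let $\boldsymbol\varepsilon_1,\boldsymbol\varepsilon_2,\dots$ and $\boldsymbol\chi$ be independent fair signs, and put
$$\boldsymbol\xi_2=\sum_{k\ge1}\frac{\boldsymbol\varepsilon_k}{u_k},\qquad\boldsymbol S_k=\sum_{j=1}^k4^{-j}\boldsymbol\varepsilon_j,\qquad w_k=\frac{4^{-k}}3.$$
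Independently of the signs, draw one of the following cases, where $k\ge1$ is called the *level*.

| case | probability | $\boldsymbol\xi_3=(l,a,w)$ |
|---|---|---|
| store $k$ | $4^k\alpha_k$ | $(\boldsymbol S_k,\ 0,\ w_k)$ |
| read $k$ | $4^k\alpha_k$ | $(\boldsymbol S_{k-1},\ 4^{-k},\ w_k)$ |
| idle | the remainder | $(0,0,1)$ |

Finally, let $\boldsymbol\xi_4=(\boldsymbol\xi_3,\boldsymbol\chi)$. The probabilities are admissible, since (10) gives
$$\mathbb P[\text{level}\ge k]=2\sum_{j\ge k}4^j\alpha_j\le\tfrac83\,4^k\alpha_k\le\tfrac23.\tag{11}$$
The term $\chi q$ in (9) has mean zero for every decision. It is needed only in Section 6.

**Proposition 5.1.** *This process satisfies Assumption 1.1 with $K=9$, and $v(\boldsymbol\xi)=0$. For every $k\ge1$,*
$$\Delta(u_k/6)\ge\alpha_k/6\qquad\text{and}\qquad\Delta(3u_k)\le4\alpha_{k+1}.$$

*Proof.* If two sign sequences first differ at index $k$, then
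$$|\xi_2-\hat\xi_2|\ge\frac2{u_k}-\sum_{j>k}\frac2{u_j}\ge\frac1{u_k}.\tag{12}$$
In particular, $\xi_2$ determines all signs. Couple the two conditional distributions of $\boldsymbol\xi_3$ by drawing the same case. The outcomes agree unless the level is at least $k$, and then they differ by at most $\frac834^{-k}$. By (10)–(12), their expected distance is at most $\frac{64}9\alpha_k\le8|\xi_2-\hat\xi_2|$. This gives $K=9$ for the transition to $\boldsymbol\xi^3$. The last transition has constant $1$.

*The upper bound.* Fix $k$ and choose $p=S_k$. Put $q=\varepsilon_j$ if $a=4^{-j}$ with $j\le k$, and $q=0$ otherwise. By (12), $p$ is $u_k$-Lipschitz. If $q$ differs at two points of $\Xi^3$, then either their first $k$ signs differ, or their $a$-coordinates differ by at least $\frac344^{-k}\ge\frac3{4u_k}$. Hence $q$ is $3u_k$-Lipschitz. The variables $e$ and $o=(|e|-w)_+$ have Lipschitz constants at most $u_k+\frac34u_k+3\le3u_k$.

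Since $|S_k-S_j|\le w_j$ for $j\le k$, we have $o=0$ on the levels up to $k$. The same holds in the idle case. On higher levels, $o\le w_k$. By (11), the expected cost is at most
$$\tfrac83\,4^{k+1}\alpha_{k+1}w_k\le4\alpha_{k+1}.$$
Expected costs are always nonnegative, so $v(\boldsymbol\xi)=0$ and the upper bound follows.

*The lower bound.* Take any feasible decision. Let $q_k$ be the value of $q$ in the case "read $k$", viewed as a function of the signs. The decision $p$ is the same in both cases of level $k$. Their two values of $o$ therefore add up to at least
$$|p-S_k|+|p-S_{k-1}-4^{-k}q_k|-2w_k\ \ge\ 4^{-k}\big(|\varepsilon_k-q_k|-\tfrac23\big)=4^{-k}\big(\tfrac13-\varepsilon_kq_k\big).$$
Consequently,
$$\mathbb Eo\ge\alpha_k\big(\tfrac13-\mathbb E[\boldsymbol\varepsilon_kq_k]\big).\tag{13}$$
In the case "read $k$", flipping $\varepsilon_k$ leaves $\xi_3$ unchanged and moves $\xi_2$ by $2/u_k$. For a $\Lambda$-Lipschitz decision, this gives $\mathbb E[\boldsymbol\varepsilon_kq_k]\le\Lambda/u_k$. It remains to insert $\Lambda=u_k/6$ into (13). □

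**Theorem 3.** *Consider the four-stage program (9).*

*(i) There is a process satisfying Assumption 1.1 with $K=9$ for which*
$$\Delta(\Lambda)\ge\frac1{576\,\Lambda}\qquad\text{for all }\Lambda\ge1.$$

*(ii) Let $\psi$ be positive and nonincreasing on $[1,\infty)$, with $\psi(\Lambda)\le1/(16\Lambda)$. There is a process satisfying Assumption 1.1 with $K=9$ for which*
$$\tfrac16\,\psi(24\Lambda)\le\Delta(\Lambda)\le64\,\psi(\Lambda/3)\qquad\text{for all large }\Lambda.$$

*Both statements extend to $T>4$ by appending trivial stages.*

*Proof.* For (i), take $u_k=16^k$ and $\alpha_k=16^{-k}$. The least $k$ with $u_k\ge6\Lambda$ satisfies $u_k\le96\Lambda$. Proposition 5.1 gives $\Delta(\Lambda)\ge\alpha_k/6\ge1/(576\Lambda)$.

For (ii), let $i_1=1$, and let $i_{k+1}$ be the least integer $i>i_k$ with $\psi(4^i)\le\psi(4^{i_k})/16$. Put $\alpha_k=\psi(4^{i_k})$ and $u_k=4^{i_{k+1}-1}$. Then
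$$\alpha_{k+1}=\psi(4u_k)\le\alpha_k/16<\psi(u_k),$$
and (10) holds.

Let $\Lambda$ be large. Choosing $k$ with $u_{k-1}<6\Lambda\le u_k$, we get
$$\Delta(\Lambda)\ge\alpha_k/6=\psi(4u_{k-1})/6\ge\psi(24\Lambda)/6.$$
Choosing $n$ with $3u_n\le\Lambda<3u_{n+1}$, we get
$$\Delta(\Lambda)\le4\alpha_{n+1}\le64\,\psi(u_{n+1})\le64\,\psi(\Lambda/3).\qquad\square$$

**Remark 5.2.** The example uses a singular distribution and a random technology matrix. We do not know whether a fixed program can have a gap of exact order $1/\Lambda$ if either feature is excluded.

## 6 Stability

Theorem 3 of Küchler (2008) bounds $|v(\tilde{\boldsymbol\xi})-v(\boldsymbol\xi)|$ linearly in the perturbation, provided that $\tilde{\boldsymbol\xi}$ is a nonanticipative approximation. His Example A.3 shows that arbitrarily small anticipative perturbations can lower the optimal value by a fixed amount. Lipschitz decisions tell us how much such perturbations can raise it.

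Let $\omega(\rho)$ be the supremum of $v(\tilde{\boldsymbol\xi})-v(\boldsymbol\xi)$ over all $D^T$-valued processes $\tilde{\boldsymbol\xi}$ that can be coupled with $\boldsymbol\xi$ so that $\mathbb E\|\boldsymbol\xi-\tilde{\boldsymbol\xi}\|\le\rho$. No condition is imposed on the filtration or the conditional distributions of $\tilde{\boldsymbol\xi}$.

**Theorem 4.** *Under Assumption 1.1, $\omega(\rho)=O(\sqrt\rho)$ as $\rho\to0$. If $T\le3$, then $\omega(\rho)=o(\sqrt\rho)$. For the program and the process of Theorem 3(i),*
$$\omega(\rho)\ge\sqrt\rho/48\qquad\text{for all }\rho\in(0,1].$$

*Proof.* Every decision admitted in the definition of $\bar\Delta(\Lambda)$ is feasible for $\tilde{\boldsymbol\xi}$. Its cost is a $TB(1+\Lambda)$-Lipschitz function on $D^T$. Hence
$$\omega(\rho)\le\bar\Delta(\Lambda)+TB(1+\Lambda)\rho.$$
The first assertion follows from Theorem 1 with $\Lambda=\rho^{-1/2}$. For the second, use Theorem 2 with $\Lambda=\eta\rho^{-1/2}$, and let first $\rho$ and then $\eta$ tend to $0$.

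For the lower bound, fix $k$. In the case "read $k$", toss an independent coin with success probability $4^{-k}$. On success, replace $\boldsymbol\varepsilon_k$ by $\boldsymbol\chi$ in the definition of $\boldsymbol\xi_2$. Leave everything else unchanged, and denote the new signs and process by $\tilde{\boldsymbol\varepsilon}$ and $\tilde{\boldsymbol\xi}$. Then
$$\mathbb E\|\boldsymbol\xi-\tilde{\boldsymbol\xi}\|=4^k\alpha_k\cdot4^{-k}\cdot\frac12\cdot\frac2{u_k}=256^{-k}.$$
The new signs are fair, mutually independent, and independent of the case drawn. In the case "read $k$", the vector $\boldsymbol\xi_3$ does not involve the $k$-th sign. So $\tilde{\boldsymbol\xi}^3$ has the same law as $\boldsymbol\xi^3$, and (13) holds with $\tilde{\boldsymbol\varepsilon}_k$ for every decision feasible for $\tilde{\boldsymbol\xi}$.

Now $\mathbb E[\boldsymbol\chi\mid\tilde{\boldsymbol\xi}^3]$ equals $4^{-k}\tilde{\boldsymbol\varepsilon}_k$ in the case "read $k$" and vanishes otherwise. Thus $\mathbb E[\boldsymbol\chi q]=\alpha_k\mathbb E[\tilde{\boldsymbol\varepsilon}_kq_k]$. Adding this to (13) gives
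$$v(\tilde{\boldsymbol\xi})\ge\alpha_k/3=16^{-k}/3.$$
The least $k\ge1$ with $256^{-k}\le\rho$ satisfies $16^{-k}\ge\sqrt\rho/16$, which proves the claim. □

## Appendix

The first example realizes every gap allowed by Theorem 2.

**Example A.1.** Let $T=2$ and $X_2=[-1,1]$, with cost $\xi_2x_2$ and no coupling constraints. Let $\boldsymbol\xi_2$ be symmetric on $[-1,1]$. Pairing $\xi_2$ with $-\xi_2$ shows that a $\Lambda$-Lipschitz decision has expected cost at least $-\mathbb E[|\boldsymbol\xi_2|\min\{1,\Lambda|\boldsymbol\xi_2|\}]$. The truncation of $-\Lambda\xi_2$ to $[-1,1]$ attains this value. Hence
$$\Delta(\Lambda)=\mathbb E\big[|\boldsymbol\xi_2|(1-\Lambda|\boldsymbol\xi_2|)_+\big].\tag{14}$$

Let $\psi\ge0$ be convex and integrable on a half-line, and let the measure $\nu$ be its second derivative. For large $\Lambda$,
$$\psi(\Lambda)=\int(u-\Lambda)_+\,\nu(du),\qquad\int_\Lambda^\infty\psi=\frac12\int(u-\Lambda)_+^2\,\nu(du)<\infty.$$
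So there is $u_0\ge1$ such that $u^2\nu(du)$ has mass at most $1$ on $(u_0,\infty)$. Let $1/|\boldsymbol\xi_2|$ follow this measure on $(u_0,\infty)$, and place the remaining mass at $\boldsymbol\xi_2=0$. Then (14) equals $\psi(\Lambda)$ for all large $\Lambda$. Appending a trivial stage gives the same gap with $T=3$.

The second example concerns the dimensions.

**Example A.2.** *There is an absolute constant $c>0$ with the following property. For all $m,s\ge1$ and $\Lambda\ge m$, some two-stage program without coupling constraints satisfies Assumption 1.1 with $B=M=K=1$ and*
$$\Delta(\Lambda)\ge\frac c\Lambda\min\big\{m,\ \sqrt{m\ln(2+s/m)},\ \sqrt s\big\}.\tag{15}$$

*Proof.* Suppose first that $s\ge33m$. Let $k=\min\{m,\lfloor\log_{11}(s/(3m))\rfloor\}$ and $n=\lceil m/k\rceil$. Split the $m$ coordinates into $k$ blocks of size at most $n$.

Fix $a\in\{-1,0,1\}^m$, and let $\boldsymbol g$ be a vector of independent fair signs. On each block $I$, the Paley–Zygmund inequality and symmetry give $\langle\boldsymbol g_I,a_I\rangle\ge\frac12\|a_I\|_2$ with probability at least $\frac3{32}>\frac1{11}$. Therefore
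$$\mathbb P\Big[\langle\boldsymbol g,a\rangle\ge\frac{\|a\|_1}{2\sqrt n}\Big]\ge11^{-k}.$$
Take $2m\,11^k$ independent copies of $\boldsymbol g$. The probability that all of them fail for some $a$ is at most $3^me^{-2m}<1$. Use a successful sample as rows, together with the rows of the identity matrix and zero rows. This yields an injective $s\times m$ matrix $G$ with entries in $[-1,1]$ and
$$\|a\|_1\le2\sqrt n\,\|Ga\|\qquad\text{for }a\in\{-1,0,1\}^m.$$

Let $\boldsymbol a$ be uniform on $\{\pm1\}^m$, and put $\eta=1/(4\sqrt n\Lambda)$ and $\boldsymbol\xi_2=2\sqrt n\,\eta\,G\boldsymbol a$. Take $X_2=[-1,1]^m$ and a linear $b_2$ with $b_2(\boldsymbol\xi_2)=\eta\boldsymbol a$. Then $B=1$ is admissible on $\Xi_2$, and $v(\boldsymbol\xi)=-\eta m$.

Flipping one sign moves $\xi_2$ by at most $1/\Lambda$. A $\Lambda$-Lipschitz decision thus satisfies $|\mathbb E[\boldsymbol a_ix_{2,i}]|\le\frac12$ for each $i$, and
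$$\Delta(\Lambda)\ge\frac{\eta m}2\ge\frac{\sqrt{mk}}{12\Lambda}.$$
This proves (15) for $s\ge33m$. If $33\le s<33m$, apply the construction to $\lfloor s/33\rfloor$ of the decision coordinates. If $s<33$, use (14) with $\boldsymbol\xi_2=\pm1/(2\Lambda)$. □

The minimum in (15) is comparable to $\Phi(m,s)$ if $s\le m$ or $s\ge m^2$. For $m<s<m^2$, a factor of order at most $\sqrt{\ln(2+m)}$ remains between the two bounds.
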